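# The Rate of Coerciveness of the Natural Residual for Polynomial Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural residual $r$ of a strongly monotone second-order cone complementarity problem is coercive even when the underlying map $f$ is not Lipschitz continuous. We ask how fast it grows, and whether the shape of the cone affects the rate. For a polynomial map of odd degree $d$ that is monotone on the whole space, we seek exponents $\theta$ with $\|x\|\le c(1+\|r(x)\|)^\theta$. If $f$ is strictly monotone, $\theta=(d+1)/2$ works on every closed convex cone. If $f$ is the gradient of a strictly convex polynomial and $d\ge3$, the cone matters: we obtain $(d+1)/4$ on polyhedral cones and $(3d+1)/6$ on a second-order cone. Both values are best possible when $d\equiv3\pmod 4$.

For a strictly convex quartic on any closed convex cone, we give an exact criterion. For $0<\gamma\le1$, the exponent $(4-3\gamma)/(2-\gamma)$ works if and only if the dual cone and a subspace determined by the quartic satisfy a Hölder error bound with exponent $\gamma$. Hence the worst case for such quartics on a product of $m$ second-order cones of dimension at least three is $2-1/(2^{m+1}-1)$. Moreover, the natural residual is a global Lipschitzian error bound for all strongly convex quartics exactly when the cone is polyhedral.

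## 1 Introduction

This paper is concerned with the complementarity problem

$$\text{Find } x\in\mathbb R^n \text{ such that } x\in\mathcal K,\quad f(x)\in\mathcal K^*,\quad x^Tf(x)=0, \tag{1.1}$$

where $\mathcal K$ is a closed convex cone and $\mathcal K^*$ is its dual. The main case is a product of second-order cones

$$\mathcal K^n=\{(z_1,\bar z)\in\mathbb R\times\mathbb R^{n-1}: \|\bar z\|\le z_1\}.$$

When $f=\nabla F$ with $F$ convex, (1.1) is the optimality condition for minimizing $F$ over $\mathcal K$.

Let $[\,\cdot\,]_+$ be the projection onto $\mathcal K$. The natural residual and its merit function are

$$\varphi(x,y)=x-[x-y]_+,\qquad r(x)=\varphi(x,f(x)),\qquad \Psi(x,y)=\tfrac12\|\varphi(x,y)\|^2+\tfrac12\|f(x)-y\|^2 .$$

If $f$ is strongly monotone and Lipschitz continuous, $\|r\|$ is a global error bound [15], so it grows linearly. Hayashi, Yamashita and Fukushima [9] showed that $\|r\|$ and $\Psi$ remain coercive on $\mathcal K^n$ without Lipschitz continuity. Their proof is by contradiction and gives no rate. In fact the growth can be arbitrarily slow (Example 3.2).

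We therefore ask for the rate when $f$ is a polynomial map, as in the cubic test problem of [9]. We call $\theta$ a **growth exponent** if there is a constant $c$ with

$$\|x\|\le c\,(1+\|r(x)\|)^\theta\qquad\text{for all }x\in\mathbb R^n. \tag{1.2}$$

A smaller exponent means smaller level sets.

Bounded level sets and local error bounds without global Lipschitz continuity are also known for D-gap functions [11, 17]. For polynomial problems on the orthant, Pham and Nguyen [16] bound the natural residual from below at infinity by a rational power of $\|x\|$ with unspecified exponent. They also prove Hölder error bounds whose exponents depend on the dimension. We know of no earlier work that determines the best exponents in (1.2), or that relates them to the cone.

Our first purpose is to find these exponents. In the table, $f$ has degree at most $d$, with $d$ odd.

| Map $f$ | Cone | Exponent | Best possible |
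|---|---|---|---|
| monotone, $\lVert r\rVert$ coercive | any | $d$ | on $\mathcal K^n$, $n\ge2$ |
| strictly monotone | any | $(d+1)/2$ | on $\mathcal K^n$, $n\ge2$ |
| strictly monotone gradient, $d\ge3$ | $\mathcal K^n$, $n\ge3$ | $(3d+1)/6$ | if $d\equiv3\pmod4$ |
| strictly monotone gradient, $d\ge3$ | polyhedral | $(d+1)/4$ | on $\mathcal K^2$, if $d\equiv3\pmod4$ |
| strictly monotone gradient, $d=3$ | $\mathcal K^{n_1}\times\dots\times\mathcal K^{n_m}$, $n_i\ge3$ | $2-\frac1{2^{m+1}-1}$ | yes |

Our second and main purpose is to explain the dependence on the cone. For a class of strictly convex polynomials that contains all strictly convex quartics, (1.2) is *equivalent* to a Hölder error bound for a linear feasibility problem over $\mathcal K^*$ (Theorem 4.2). Bounds of that kind were studied by Sturm [20], Luo and Sturm [13] and Lourenço [12]. Their local exponents thus determine the size of the level sets at infinity.

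Section 2 collects facts on the natural residual and on monotone polynomial maps. Section 3 treats general monotone maps, and Section 4 treats gradients. Section 5 computes the exponents for second-order cones. Section 6 contains final remarks.

## 2 Preliminaries

The letter $c$ denotes positive constants that may change from line to line. They depend on the problem but not on the point under consideration. Monotonicity and convexity always refer to all of $\mathbb R^n$.

### 2.1 Natural Residual

Both $[\,\cdot\,]_+$ and $I-[\,\cdot\,]_+$ are nonexpansive, so

$$\|\varphi(x,y)-\varphi(x',y')\|\le\|x-x'\|+\|y-y'\|. \tag{2.1}$$

For a given $x$ we write $r=r(x)$ and $t=1+\|r\|$. Moreau's decomposition of $x-f(x)$ gives

$$p:=x-r\in\mathcal K,\qquad q:=f(x)-r\in\mathcal K^*,\qquad p^Tq=0. \tag{2.2}$$

If $f$ is strongly monotone with modulus $\sigma$, then

$$\sigma\|p\|^2\le p^T(f(x)-f(r))=p^T(r-f(r)).$$

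For continuous $f$ this recovers the coerciveness theorem of [9]. For a polynomial map it gives the growth exponent $d$. We shall improve on this baseline.

For $\mathcal K^n$ we often use the orthonormal coordinates $\xi=(x_1+x_2)/\sqrt2$, $\zeta=(x_1-x_2)/\sqrt2$ and $\eta=(x_3,\dots,x_n)$. In these coordinates

$$\mathcal K^n=\{(\xi,\zeta,\eta):\ \xi,\zeta\ge0,\ 2\xi\zeta\ge\|\eta\|^2\}. \tag{2.3}$$

After rotating $(x_2,\dots,x_n)$, any boundary ray can be taken as the $\xi$-axis. The cone $\mathcal K^2$ is a quadrant, and on it $r(x)=\min(x,f(x))$ in the coordinates $(\xi,\zeta)$. By [8, Proposition 3.3],

$$[z]_+=\tfrac12(z_1+\|\bar z\|)\,(1,\ \bar z/\|\bar z\|)\qquad\text{if } |z_1|\le\|\bar z\|,\ \bar z\neq0. \tag{2.4}$$

An example on $\mathcal K^2$ or $\mathcal K^3$ extends to higher dimensions by letting $f$ be the identity in the additional coordinates. The residual is unchanged at points where those coordinates vanish.

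### 2.2 Monotone Polynomial Maps

Let $f$ be a monotone polynomial map of degree at most $d$. Let $b=f(0)$, and let $A$ be the skew-symmetric part of the derivative of $f$ at $0$. Write

$$f(x)=b+Ax+g(x),\qquad \rho(x)=x^Tg(x)=\sum_{j=2}^{d+1}\rho_j(x),$$

where $\rho_j$ is homogeneous of degree $j$. Then $g$ is monotone, $g(0)=0$, the derivative of $g$ at $0$ is symmetric, and $\rho\ge0$.

Part (a) of the next lemma is a familiar device for convex polynomials [7]. Part (b) resembles the angle-boundedness of Brézis and Browder [6]. The point is that it holds automatically once $A$ is removed.

**Lemma 2.1** *There is a constant $C\ge1$, depending only on $d$, such that for all $u,v\in\mathbb R^n$ and $s\in\mathbb R$:*

(a) $\sum_j|\rho_j(u)|\le C\rho(u)$, *and hence* $\rho(su)\le C\max\{s^2,|s|^{d+1}\}\rho(u)$;

(b) $|v^Tg(u)|\le C(\rho(u)+\rho(v))$.

*Proof.* (a) The polynomial $s\mapsto u^Tg(su)=\sum_j\rho_j(u)s^{j-1}$ is nondecreasing and vanishes at $0$. Its maximum modulus on $[0,1]$ is therefore $\rho(u)$. The claim follows from the equivalence of norms on polynomials of degree at most $d$.

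(b) Let $\mathcal M$ be the set of monotone polynomial maps $h:\mathbb R^2\to\mathbb R^2$ of degree at most $d$ with $h(0)=0$ and $\partial_1h_2(0)=\partial_2h_1(0)$. It is a closed cone in a finite-dimensional space. The linear functional $\Lambda(h)=h_1(1,0)+h_2(0,1)$ is a sum of two terms that are nonnegative on $\mathcal M$. We show that $\Lambda(h)=0$ forces $h=0$.

If $\Lambda(h)=0$, the nondecreasing polynomial $h_1(\cdot,0)$ vanishes on $[0,1]$, hence everywhere. The same holds for $h_2(0,\cdot)$. Monotonicity between $(s,0)$ and $(0,s')$ now reads

$$s\,h_1(0,s')+s'\,h_2(s,0)\le0\qquad\text{for all } s,s'\in\mathbb R .$$

The left side attains its maximum at $s'=0$, so $h_2(s,0)=-s\,\partial_2h_1(0)$. Differentiating at $s=0$ and using symmetry gives $\partial_2h_1(0)=0$. Thus $h$ vanishes on the first axis, and likewise on the second. For any $w$, monotonicity then gives $h(w)^T(w-se_i)\ge0$ for all real $s$ and $i=1,2$. Hence $h(w)=0$.

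By compactness of the unit sphere of $\mathcal M$, we have $|h_2(1,0)|\le C\Lambda(h)$ on $\mathcal M$. Apply this to $h(w)=B^Tg(Bw)$, where $B$ has columns $u$ and $v$. ∎

Put $N=\{v:\rho(v)=0\}$. If $f$ is strictly monotone, then $N=\{0\}$.

**Lemma 2.2** *The set $N$ is a subspace, and $g(u+v)=g(u)\in N^\perp$ for all $v\in N$. Moreover, for all $u,v\in\mathbb R^n$:*

(a) $|v^Tg(u)|\le\frac12\rho(u)+c\rho(v)$;

(b) $\|g(u)\|\le c(1+\rho(u))^{d/(d+1)}$;

(c) $\operatorname{dist}(u,N)^2\le c(1+\rho(u))$.

*Proof.* Apply Lemma 2.1 to $u$ and $sv$ with $s\ge1$:

$$|v^Tg(u)|\le Cs^{-1}\rho(u)+C^2s^d\rho(v).$$

The choice $s=2C$ gives (a). The choice $s=(1+\rho(u))^{1/(d+1)}$, with $v$ ranging over unit vectors, gives (b).

For $v\in N$, letting $s\to\infty$ shows that $v$ is orthogonal to the range of $g$. The converse is trivial, so $N$ is the orthogonal complement of that range. If $v\in N$ and $J$ is the derivative of $g$ at any point, then $J^Tv=0$. Since $J+J^T$ is positive semidefinite and $v^T(J+J^T)v=0$, we also get $Jv=0$. Hence $g$ and $\rho$ are invariant under translation by $N$.

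Finally, $\rho$ is positive on the unit sphere of $N^\perp$. For $u\in N^\perp$ with $\|u\|\ge1$, Lemma 2.1(a) gives $\rho(u/\|u\|)\le C\|u\|^{-2}\rho(u)$. This proves (c). ∎

For gradients, (c) and the invariance along $N$ are a qualitative form of the structure theorem of Slot, Steurer and Wiedmer [19]; see also [1].

## 3 Growth of the Natural Residual for Monotone Maps

In this section, $f$ is as in Section 2.2 and $\mathcal K$ is any closed convex cone.

**Lemma 3.1** *For all $x$, we have $\rho(x)\le c(t^{d+1}+t\|x\|)$.*

*Proof.* Expanding $p^Tq=0$ and using $x^TAx=0$, we obtain

$$\rho(x)=r^Tg(x)+r^TAx-(x-r)^T(b-r).$$

By Lemma 2.2(a), the first term is at most $\frac12\rho(x)+ct^{d+1}$. The other two are at most $c(t\|x\|+t^2)$. ∎

**Theorem 3.1** *Let $f$ be a monotone polynomial map of degree at most $d$.*

(a) *The following are equivalent:*

- (i) *$\|r\|$ is coercive;*
- (ii) *no nonzero $v\in N\cap\mathcal K$ satisfies $Av\in\mathcal K^*$;*
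- (iii) *$d$ is a growth exponent.*

*When they hold,*

$$\rho(x)\le ct^{d+1},\qquad \|f(x)\|\le ct^d\qquad\text{for all }x. \tag{3.1}$$

(b) *If $N\cap\mathcal K=\{0\}$, in particular if $f$ is strictly monotone, then $(d+1)/2$ is a growth exponent.*

*Proof.* (a) Clearly (iii) implies (i). If $v$ violates (ii), then $f(sv)=b+sAv$ and $\varphi(sv,sAv)=0$ for $s\ge0$. By (2.1), $\|r(sv)\|\le\|b\|$, so (i) fails.

Suppose that (iii) fails. Choose $x^k$ with $\|x^k\|/t_k^d\to\infty$ and $x^k/\|x^k\|\to v$. Lemma 3.1 gives $1+\rho(x^k)=o(\|x^k\|^{(d+1)/d})$. By Lemma 2.2, both $\|g(x^k)\|$ and $\operatorname{dist}(x^k,N)$ are $o(\|x^k\|)$. Hence $v\in N$. Dividing the inclusions in (2.2) by $\|x^k\|$ gives $v\in\mathcal K$ and $Av\in\mathcal K^*$, so (ii) fails.

The bounds (3.1) follow from (iii), Lemma 3.1 and Lemma 2.2(b).

(b) By compactness and homogeneity,

$$\|u\|\le c\operatorname{dist}(u,N)\qquad\text{for all }u\in\mathcal K. \tag{3.2}$$

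Taking $u=p$ gives $\|x\|\le c(\operatorname{dist}(x,N)+t)$. Lemmas 2.2(c) and 3.1 then yield $\|x\|^2\le c(t^{d+1}+t\|x\|)$, which implies the claim. ∎

By (2.1), $\|r(x)\|\le2\sqrt{\Psi(x,y)}$, as in [9, Proposition 3.1]. So for the maps of Theorem 3.1, every growth exponent $\theta$ gives

$$\|x\|\le c(1+\Psi(x,y))^{\theta/2},\qquad \|y\|\le c(1+\Psi(x,y))^{d/2}.$$

The next two examples, written in the coordinates (2.3), show that Theorem 3.1 is sharp on every $\mathcal K^n$ with $n\ge2$.

**Example 3.1** Let $f(\xi,\zeta)=(\zeta,\ \zeta^d-\xi)$. This map is monotone, $N$ is the $\xi$-axis, and $A(1,0)=(0,-1)\notin\mathcal K^2$. Hence $\|r\|$ is coercive. For $s\ge1$ we have $r(s^d,s)=(s,0)$, so no exponent below $d$ works.

**Example 3.2** Let $\psi$ be continuously differentiable and nonnegative on $[0,\infty)$, and put

$$f(\xi,\zeta)=\Big(\xi-\psi(\zeta),\ \ \zeta+\int_0^\zeta\psi'(s)^2\,ds\Big).$$

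The symmetric part of the Jacobian has diagonal entries $1$ and $1+\psi'^2$ and off-diagonal entries $-\psi'/2$. It exceeds $\frac12I$, so $f$ is strongly monotone. For $s\ge0$ we have $r(\psi(s),s)=(0,s)$.

For general $\psi$, the residual thus grows arbitrarily slowly. For $\psi(s)=s^{(d+1)/2}$, the map has degree $d$, and no exponent below $(d+1)/2$ works.

## 4 Growth of the Natural Residual for Gradient Maps

From now on, $d\ge3$ is odd and $f=\nabla F$, where $F$ is a convex polynomial of degree at most $d+1$. Here $A=0$, so by Theorem 3.1, $\|r\|$ is coercive exactly when $N\cap\mathcal K=\{0\}$. Write

$$F(x)=F(0)+b^Tx+\tfrac12x^TQx+G(x),\qquad G=\sum_{j\ge3}F_j,$$

with $F_j$ homogeneous of degree $j$. Then $Q\succeq0$, and $\rho_j=jF_j$ for $j\ge3$.

### 4.1 Quadratic Directions

Let $L$ be the set of vectors $v$ for which $s\mapsto F(sv)$ has degree at most two. Let $\ell\in\{4,\dots,d+1\}$ be such that this degree is at least $\ell$ for every $v\notin L$. A convex polynomial in one variable cannot have degree three, so **$\ell=4$ is always admissible**. The set $L$ is an analogue at infinity of the subspaces used by Schulz [18] for convex functions of finite type.

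**Lemma 4.1** *The set $L$ is a subspace, and $N=L\cap\ker Q$. Let $E=L^\perp$, and let $x_L$ and $x_E$ denote orthogonal components. Then*

$$f(x)=b+Qx+\nabla G(x_E),\qquad \nabla G(x_E)\in E, \tag{4.1}$$

$$\|x_E\|^\ell\le c(1+\rho(x)). \tag{4.2}$$

*Proof.* Subtracting an affine function, we may assume that $F(0)=0$ and $b=0$, so $F\ge0$. For $v\in L$, convexity gives

$$0\le F(u+sv)\le\tfrac12F(2u)+2s^2F(v).$$

Therefore $F(u+sv)=F(u)+s\,v^Tf(u)+s^2a(u)$, where the polynomial $a$ satisfies $0\le a\le2F(v)$. Being bounded, $a$ is constant. Hence $F+s\,v^Tf$ is convex for every real $s$. Dividing by $|s|$ and letting $s\to\pm\infty$ shows that $v^Tf$ is affine.

Conversely, if $v^Tf$ is affine, then $v\in L$. Thus

$$L=\{v:\ v^T\nabla F_j\equiv0\text{ for all }j\ge3\}.$$

This is a subspace, and $F_j(x)=F_j(x_E)$ for $j\ge3$, which gives (4.1). Lemma 2.1(a) gives $N\subset L$, and $\rho(v)=v^TQv$ on $L$. Hence $N=L\cap\ker Q$.

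The function $\sum_{j\ge\ell}|F_j|$ is positive on the unit sphere of $E$. So for $\|x_E\|\ge1$, Lemma 2.1(a) gives

$$\|x_E\|^\ell\le c\sum_{j\ge\ell}|F_j(x_E)|=c\sum_{j\ge\ell}|F_j(x)|\le c\rho(x).\qquad∎$$

### 4.2 Upper Bound

**Definition 4.1** For a subspace $E$, the pair $(\mathcal K^*,E)$ has *Hölder exponent* $\gamma\in(0,1]$ if

$$\operatorname{dist}(w,\mathcal K^*\cap E)\le c\operatorname{dist}(w,\mathcal K^*)^\gamma\,\|w\|^{1-\gamma}\qquad\text{for all }w\in E. \tag{4.3}$$

Both sides are positively homogeneous, so this is the usual Hölder error bound on the unit ball of $E$.

**Theorem 4.1** *Let $\|r\|$ be coercive, and let $E$ and $\ell$ be as above. If $(\mathcal K^*,E)$ has Hölder exponent $\gamma$, then*

$$\theta=\frac{(d+1)/\ell+d(1-\gamma)}{2-\gamma}$$

*is a growth exponent.*

*Proof.* Put $\beta=(d+1)/\ell$. Then $1\le\beta\le\theta\le d$. By (3.1) and (4.2),

$$\|p_E\|\le ct^\beta,\qquad\|q\|\le ct^d.$$

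If $\|p\|\le c_0t^\beta$ for a fixed constant $c_0$, then (1.2) holds at $x$. So assume $\|p\|\ge c_0t^\beta$, with $c_0\ge1$ to be chosen large. We estimate $p_L^Tq_L$ from both sides.

By (4.1),

$$q_L=(Qp+Qr+b-r)_L .$$

Since $N=L\cap\ker Q$, we have $v^TQv\ge c^{-1}\operatorname{dist}(v,N)^2$ on $L$. By (3.2), $\operatorname{dist}(p_L,N)\ge c^{-1}\|p\|-\|p_E\|$. Hence, for $c_0$ large,

$$p_L^Tq_L\ge p_L^TQp_L-ct^\beta\|p\|\ge c^{-1}\|p\|^2. \tag{4.4}$$

On the other hand, $q\in\mathcal K^*$ gives $\operatorname{dist}(q_E,\mathcal K^*)\le\|q_L\|\le c\|p\|$. By (4.3), there is $\bar q\in\mathcal K^*\cap E$ with

$$\|q_E-\bar q\|\le c\|p\|^\gamma t^{d(1-\gamma)}.$$

Now $p^Tq=0$ and $p_E^T\bar q=p^T\bar q\ge0$. Therefore

$$p_L^Tq_L=-p_E^Tq_E\le p_E^T(\bar q-q_E)\le c\,t^{\beta+d(1-\gamma)}\|p\|^\gamma .$$

Together with (4.4), this gives $\|p\|\le ct^\theta$. Since $\|x\|\le\|p\|+t$, the proof is complete. ∎

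### 4.3 Exact Characterization

When $\ell=d+1$, Theorem 4.1 has a converse for each individual $F$. The last step of the proof is the known passage from a Łojasiewicz inequality to an error bound [4].

**Theorem 4.2** *Let $\mathcal K$ be any closed convex cone. Let $F$ be strictly convex, and suppose that $\ell=d+1$ is admissible, which is automatic when $d=3$. For $\gamma\in(0,1]$, the number*

$$\theta(\gamma)=\frac{1+d(1-\gamma)}{2-\gamma}$$

*is a growth exponent if and only if $(\mathcal K^*,E)$ has Hölder exponent $\gamma$.*

*Proof.* The "if" part is Theorem 4.1. Suppose that $\theta=\theta(\gamma)$ is a growth exponent. Note that

$$\theta\ge1,\qquad d-\theta=\frac{d-1}{2-\gamma}>0. \tag{4.5}$$

*Step 1. Test points.* Let $\Pi$ be the orthogonal projector onto $E$. Since $N=\{0\}$, the matrix $P=Q+\Pi$ is positive definite. For $w\in\mathbb R^n$, let $u=u(w)$ minimize $\frac12u^TPu+w^Tu$ over $\mathcal K$. Then

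$$u\in\mathcal K,\qquad Pu+w\in\mathcal K^*,\qquad u^T(Pu+w)=0. \tag{4.6}$$

The map $u(\cdot)$ is positively homogeneous, and $\|u(w)\|\le c_1\|w\|$ for some $c_1>0$.

Now let $w\in E$. By hypothesis and convexity, $F_{d+1}$ is positive on $E\setminus\{0\}$. Hence $G(y)-\frac12\|y\|^2-w^Ty$ has a minimizer $y$ over $E$, and the minimum value is at most $0$. It follows that

$$\nabla G(y)-y=w,\qquad\|y\|\le c(1+\|w\|^{1/d}).$$

Put $h=y-u_E$ and $x=u+h$. Then $x_E=y$, so (4.1) gives

$$f(x)=b+Px+w=(Pu+w)+(b+Ph).$$

By (4.6), $\varphi(u,Pu+w)=0$. Thus (2.1) yields $\|r(x)\|\le c(1+\|h\|)$. Applying (1.2) at $x$, we obtain

$$\|u\|\le c\,(1+\|w\|^{1/d}+\|u_E\|)^\theta\qquad\text{for all }w\in E. \tag{4.7}$$

*Step 2. Scaling.* Let $w\in E$ with $\|w\|\le1$, and let $u=u(w)$. Applying (4.7) to $\lambda w$ gives

$$\lambda\|u\|\le c(\lambda^{1/d}+\lambda\|u_E\|)^\theta\qquad\text{for all }\lambda\ge1.$$

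If $u_E=0$, letting $\lambda\to\infty$ gives $u=0$, because $\theta<d$. Otherwise take $\lambda=(c_1/\|u_E\|)^{d/(d-1)}\ge1$. Then $\lambda\|u_E\|=c_1\lambda^{1/d}$, so $\|u\|\le c\lambda^{\theta/d-1}$. By (4.5), in both cases

$$\|u\|^{2-\gamma}\le c\|u_E\|. \tag{4.8}$$

*Step 3. The error bound.* Put $\phi(w)=(u(w)^TPu(w))^{1/2}$. By (4.6), $Pu+w$ is the point of $\mathcal K^*$ nearest to $w$ in the norm $(z^TP^{-1}z)^{1/2}$, and $\phi(w)$ is the corresponding distance. Hence $\phi(w)$, $\|u(w)\|$ and $\operatorname{dist}(w,\mathcal K^*)$ agree up to constant factors. Moreover,

$$\tfrac12\phi(w)^2=\max_{u\in\mathcal K}\big(-w^Tu-\tfrac12u^TPu\big)$$

is continuously differentiable, with gradient $-u(w)$.

Restrict $\phi$ to $E$. Where $\phi>0$, the gradient of $\phi^\gamma$ is $-\gamma\phi^{\gamma-2}u_E$. By (4.8), its norm is at least a constant $\kappa>0$ at all such points of the unit ball.

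Let $w_0\in E$ with $\|w_0\|=\frac12$, and let $0<\Delta<\operatorname{dist}(w_0,\mathcal K^*\cap E)$. The closed ball in $E$ with center $w_0$ and radius $\Delta$ lies in the unit ball, and $\phi>0$ on it. Minimize

$$\phi(w)^\gamma+\tfrac\kappa2\|w-w_0\|$$

over this ball. By the gradient bound, the minimizer cannot be an interior point. So it lies on the boundary, and $\frac\kappa2\Delta\le\phi(w_0)^\gamma$. This proves (4.3) for $\|w\|=\frac12$, and hence for all $w\in E$. ∎

For the corollary we use two classical results.

- Hoffman's bound [10]: the distance to the intersection of two polyhedral cones is at most a constant times the sum of the distances to them.
- Mirkil's theorem [14]: a closed convex cone whose orthogonal projections onto all subspaces are closed is polyhedral.

**Corollary 4.1** *A closed convex cone $\mathcal K$ is polyhedral if and only if, for every strongly convex polynomial $F$ of degree at most four, there is $c$ with*

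$$\|x-x^*\|\le c\|r(x)\|\qquad\text{for all }x\in\mathbb R^n,$$

*where $x^*$ minimizes $F$ over $\mathcal K$.*

*Proof.* Let $\mathcal K$ be polyhedral. Hoffman's bound gives $\gamma=1$, so $1$ is a growth exponent. This yields the inequality outside a large ball.

Inside the ball we use the standard argument of [15]. From $(p-x^*)^T(q-f(x^*))\le0$ and strong monotonicity with modulus $\sigma$,

$$\sigma\|x-x^*\|^2\le\|r\|\,\big(\|x-x^*\|+\|f(x)-f(x^*)\|\big).$$

Since $f$ is Lipschitz continuous on the ball, the inequality holds there too.

Conversely, let $E$ be any subspace, and apply Theorem 4.2 to $F(x)=\frac12\|x\|^2+\frac14\|x_E\|^4$. It shows that $(\mathcal K^*,E)$ has Hölder exponent $1$. We deduce that $\Pi\mathcal K$ is closed, as in [3].

Let $y$ lie in the closure of $\Pi\mathcal K$. Then $y^Tw\ge0$ on $\mathcal K^*\cap E$, so

$$-y^Tw\le\|y\|\operatorname{dist}(w,\mathcal K^*\cap E)\le c\|y\|\operatorname{dist}(w,\mathcal K^*)\qquad(w\in E).$$

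The last expression is sublinear in $w\in\mathbb R^n$. By the Hahn–Banach theorem, there is $u$ with $u_E=y$ and $-u^Tw\le c\|y\|\operatorname{dist}(w,\mathcal K^*)$ for all $w$. Then $u\in\mathcal K$, so $y\in\Pi\mathcal K$. Mirkil's theorem completes the proof. ∎

## 5 Exponents for Second-Order Cones

In this section,

$$\mathcal K=\mathcal P\times\mathcal K^{n_1}\times\dots\times\mathcal K^{n_m},\qquad n_i\ge3, \tag{5.1}$$

where $\mathcal P$ is a polyhedral cone, which may be absent. Factors $\mathcal K^1$ and $\mathcal K^2$ are absorbed into $\mathcal P$. The dual cone has the same form.

### 5.1 Hölder Exponents

The following lemma is known in substance [12, 13, 20]. We include a proof for completeness.

**Lemma 5.1** *For a cone of the form (5.1) and any subspace $E$, the pair $(\mathcal K,E)$ has Hölder exponent $2^{-m}$. If $m\ge1$, there is a subspace for which it has no larger one.*

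*Proof.* We use induction on $m$. The case $m=0$ is Hoffman's bound.

Let $w\in E$ with $\|w\|\le1$, and put $\delta=\operatorname{dist}(w,\mathcal K)\le1$. Let $S$ be the set of points of $E$ whose first block lies in $\mathcal P$. By Hoffman's bound, some $w'\in S$ satisfies $\|w-w'\|\le c\delta$.

If $S$ contains a point $e$ whose blocks $e^1,\dots,e^m$ lie in the interiors of the cones $\mathcal K^{n_i}$, then $w'+c\delta e\in\mathcal K\cap E$ for a suitable $c$. This proves the bound in that case.

Otherwise, separation gives vectors $z^i\in\mathcal K^{n_i}$, not all zero, with $\sum_i(z^i)^Tv^i\le0$ for all $v\in S$. For $\bar w=[w]_+$, it follows that $0\le(z^i)^T\bar w^i\le c\delta$ for each $i$. Choose $i$ with $z^i\ne0$. The face $\mathcal R=\mathcal K^{n_i}\cap(z^i)^\perp$ is a ray or $\{0\}$, and

$$\operatorname{dist}(\bar w^i,\mathcal R)\le c\sqrt\delta .$$

This is clear if $z^i$ is interior. Otherwise it follows from (2.3), with $z^i$ on the $\zeta$-axis. Replacing the $i$th factor by $\mathcal R$ gives a subcone of $\mathcal K$ with $m-1$ nonpolyhedral factors, within distance $c\sqrt\delta$ of $w$. The induction hypothesis now gives the bound $c\delta^{2^{-m}}$.

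For the second claim, use coordinates $(\xi_i,\zeta_i,\eta_i)$ on the $i$th factor, and let $\eta_{i1}$ be the first entry of $\eta_i$. Define $E$ by

$$\zeta_1=0,\qquad\zeta_{i+1}=\eta_{i1}\quad(1\le i<m).$$

By (2.3), every $\eta_i$ vanishes on $\mathcal K\cap E$. For $0<\delta<1$, take the point of $E$ with $\xi_i=1$, $\eta_{i1}=\delta^{2^{-i}}$, and all other free coordinates zero. Changing $\zeta_1$ to $\delta$ moves it into $\mathcal K$. Its distance from $\mathcal K\cap E$ is at least $\delta^{2^{-m}}$. ∎

### 5.2 Growth Exponents

**Theorem 5.1** *Let $\mathcal K$ be as in (5.1), and let $d\ge3$ be odd. Let $F$ be a convex polynomial of degree at most $d+1$ for which $\|r\|$ is coercive.*

(a) *If $m=0$, then $(d+1)/4$ is a growth exponent. If $m=1$, then $(3d+1)/6$ is one. When $d\equiv3\pmod4$, these values cannot be lowered on $\mathcal K^2$ and on $\mathcal K^n$ $(n\ge3)$, respectively, even for strongly convex $F$.*

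(b) *If $d=3$ and $m\ge1$, then $2-1/(2^{m+1}-1)$ is a growth exponent. On every such cone, it is the least growth exponent of some strongly convex quartic.*

(c) *Let $\mathcal K=\mathcal K^n$ with $n\ge3$, and let $F$ satisfy the assumptions of Theorem 4.2. If $\dim E\ge2$ and $E\cap\mathcal K^n$ is a boundary ray, the least growth exponent is $(d+2)/3$. In every other case, $1$ is a growth exponent.*

*Proof.* The exponents in (a) and (b) follow from Theorem 4.1 with $\ell=4$ and $\gamma=2^{-m}$.

The function $\theta(\gamma)$ of Theorem 4.2 is continuous and strictly decreasing, with $\theta(1)=1$. So under the assumptions of that theorem, if $\gamma<1$ is the largest Hölder exponent of $(\mathcal K^*,E)$, then $\theta(\gamma)$ is the least growth exponent. Apply this to $F(x)=\frac12\|x\|^2+\frac14\|x_E\|^4$, with the subspace given by Lemma 5.1 for $\mathcal K^*$. This completes (b).

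(c) If $E$ contains an interior point $e$ of $\mathcal K^n$, then $w+c\operatorname{dist}(w,\mathcal K^n)e\in\mathcal K^n\cap E$ for $w\in E$. So $\gamma=1$ works. It also works if $E\cap\mathcal K^n=\{0\}$ or $\dim E=1$, by compactness and homogeneity.

In the remaining case, $\dim E\ge2$ and $E\cap\mathcal K^n$ is a boundary ray, which we take as the $\xi$-axis. Then $E$ contains a unit vector $v=(0,v_\zeta,v_\eta)$. We have $v_\zeta=0$, since otherwise $E$ would meet the interior. The point $(1,0,0)+sv$ is within $s^2/2$ of $\mathcal K^n$ and at distance $|s|$ from $\mathcal K^n\cap E$. By Lemma 5.1, the largest Hölder exponent is therefore $\frac12$, and $\theta(\frac12)=(d+2)/3$.

It remains to prove the sharpness in (a). Let $d=4k-1$, and put

$$G(\zeta,\eta)=\eta^4+\eta^2\zeta^{2k}-6\eta\zeta^{3k}+M\zeta^{4k},\qquad M\ge5.$$

This polynomial has degree $d+1$. With $u=\zeta^k$,

$$G_{\eta\eta}=12\eta^2+2u^2,\qquad G_{\eta\zeta}=k\zeta^{k-1}u\,(4\eta-18u),$$

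$$G_{\zeta\zeta}=\zeta^{2k-2}\big[2k(2k-1)\eta^2-18k(3k-1)\eta u+4k(4k-1)Mu^2\big].$$

The Cauchy–Schwarz inequality gives $(4\eta-18u)^2\le164\,G_{\eta\eta}$. Fix $M$ so large that the bracket is at least $164k^2u^2$. Then $G_{\eta\zeta}^2\le G_{\eta\eta}G_{\zeta\zeta}$, so $G$ is convex. Thus $F=\frac12\|x\|^2+G$ is strongly convex, and

$$r(x)=x-[-\nabla G(x)]_+ .$$

Let $\zeta=s$ be large and $\eta\in[s^k/2,\,s^k]$. Put $\alpha=G_\zeta$ and $\omega=-G_\eta$, and write $\asymp$ for equality up to constant factors. Then $\alpha\asymp s^{4k-1}$. As $\eta$ runs through its interval, $\omega$ decreases from $\frac92s^{3k}$ to $0$.

*The quadrant.* Use $(\zeta,\eta)$ as the two coordinates. Then $[-\nabla G]_+=(0,\omega)$. By the intermediate value theorem, we can choose $\eta$ with $\eta=\omega$. At this point $r=(s,0)$ and $\|x\|\ge s^k/2$. So no exponent below $k=(d+1)/4$ works.

*The cone $\mathcal K^3$.* In the coordinates (2.3), $-\nabla G=(0,-\alpha,\omega)$. Put $\tau=(\alpha^2/2+\omega^2)^{1/2}$ and $\nu=\tau-\alpha/\sqrt2$. By (2.4), the projection $(\bar\xi,\bar\zeta,\bar\eta)$ of $-\nabla G$ is

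$$\bar\xi=\frac{\nu}{2\sqrt2}\Big(1+\frac{\alpha}{\sqrt2\,\tau}\Big),\qquad\bar\zeta=\frac{\nu^2}{2\sqrt2\,\tau},\qquad\bar\eta=\frac{\nu\omega}{2\tau}.$$

Since $0\le\omega\le c\alpha$, we have $\tau\asymp\alpha$ and $\nu\asymp\omega^2/\alpha$. Hence

$$\bar\xi\asymp\omega^2/\alpha,\qquad\bar\zeta\asymp\omega^4/\alpha^3,\qquad\bar\eta\asymp\omega^3/\alpha^2.$$

At $\eta=s^k/2$ we get $\bar\eta\asymp s^{k+2}$, which exceeds $\eta$. At $\eta=s^k$ we get $\bar\eta=0$. So we can choose $\eta$ with $\bar\eta=\eta$. For this choice,

$$\omega\asymp s^{3k-2/3},\qquad\bar\xi\asymp s^{2k-1/3},\qquad\bar\zeta\asymp s^{1/3}.$$

Since $G$ does not depend on $\xi$, the point $x=(\bar\xi,s,\eta)$ has residual $(0,s-\bar\zeta,0)$. Thus $\|r(x)\|\le s$, while $\|x\|\ge c^{-1}s^{2k-1/3}$. So no exponent below $2k-\frac13=(3d+1)/6$ works. ∎

Two cubic maps illustrate part (c). Problem 2 of [9] is the gradient of a strictly convex quartic with $E=\mathbb R^3$. Its residual therefore grows at least linearly, although the map is neither strongly monotone nor Lipschitz continuous. In contrast, the strongly monotone map

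$$f(\xi,\zeta,\eta)=(\xi,\ \zeta+\zeta^3,\ \eta+\eta^3)$$

has $E=\{\xi=0\}$, which is tangent to $\mathcal K^3$. Its least growth exponent is $5/3$.

## 6 Final Remarks

The qualitative coerciveness theorem of [9] holds in the same form on every closed convex cone, but its rate does not. For strictly convex quartics, the worst-case exponent is $1$ on a quadrant and $5/3$ on one second-order cone of dimension at least three. It is $13/7$ on a product of two such cones.

Theorem 4.1 applies to other cones whose Hölder exponents are known. For positive semidefinite matrices of order $m$, Sturm's bound [20] gives $\gamma=2^{1-m}$ for every subspace. So $2-1/(2^m-1)$ is a growth exponent for every convex quartic with coercive residual.

Some cases remain open. When $d\equiv1\pmod4$, Theorem 5.1(a) only places the best exponents between the stated values for $d-2$ and for $d$. We have not determined the best exponent for gradient maps when $m\ge2$ and $d>3$. Finally, our proofs use monotonicity on all of $\mathbb R^n$, and they do not cover maps that are monotone only on the cone.
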